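# A Short Convergence Proof for Private Learning with Public Feature Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Cond-DP, the differentially private gradient method of Jiang, Krichene and Mayoraz (2026), which conditions a model's input layer by a matrix built from public features. Its main guarantee bounds the excess empirical risk under convex losses. We give a short, self-contained proof. We absorb the conditioning matrix into the features, expand one square, and compare the iterates with one point on the segment from the initialization to a minimizer. No weighted norms or lifted matrices are needed. The proof gives the stated constant for the average that the algorithm actually returns, which the original argument does not cover because of an index shift. With a slightly smaller learning rate, the same inequality improves $1/\sqrt{T}$ to $1/\sqrt{T+1}$.

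## 1 Introduction

In many applications of differential privacy (DP), the labels and some features are sensitive while the other features are public. Jiang, Krichene and Mayoraz (2026), hereafter JKM, exploit this by inserting a fixed matrix $C$ in front of the public embedding layer and training with noisy gradient descent. Their main theorem (Theorem 4.6, restated as Theorem B.1) bounds the excess risk under convex losses by a gradient bound times an initial distance, both of which depend on $C$. Their choice of $C$ and their comparison with DPSGD are derived from this theorem.

The original proof lifts $C$ to a block-diagonal matrix $W$ and tracks a potential in the norm induced by $(WW^\top)^{-1}$. It then treats the gradient and the noise by block and trace computations. It also has a gap. The algorithm averages the iterates $\theta_1,\dots,\theta_T$, but the telescoping sum is bounded as if it began at $\theta_0$. Restarting the textbook argument at $\theta_1$ closes the gap, at the cost of a factor $1+\frac1{2T}$. This raises a question:

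> *Is there a proof that needs no geometry adapted to $C$ and still gives the stated bound for the stated output?*

There is, and it rests on two observations. First, Cond-DP is ordinary noisy gradient descent on the features $Cx^{\rm pub}$. Second, the natural point of comparison is

$$u=\frac{\theta_0+T\theta^*}{T+1},$$

rather than the minimizer $\theta^*$. With this choice the loss at $\theta_0$ appears on both sides of the basic inequality and cancels, leaving exactly the iterates that the algorithm averages.

Our contributions are as follows.

1. We prove the convex guarantee in three short steps, citing no prior result (Theorem 4.3 and Appendix A).
2. We obtain the stated constant with JKM's explicit learning rate for every $T\ge2$, and a smaller bound with a rescaled rate for every $T\geq1$.
3. We show that the rescaling is necessary when $T=1$ (Appendix B).

JKM's privacy, strongly convex and non-convex theorems are separate statements, and we do not treat them.

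## 2 Related Work

**Private Gradient Methods.** Noisy gradient descent for private learning was developed by Bassily et al. (2014) and Abadi et al. (2016), among others. Song et al. (2021) analyze unconstrained generalized linear models. Amid et al. (2022) and Li et al. (2022) use public information to adapt the geometry of the updates. The algorithm and the bound studied here are due to JKM.

**Averaged Gradient Descent.** Expanding a squared distance to bound the average loss is classical (Zinkevich, 2003; Nemirovski et al., 2009; see Garrigos and Gower, 2023, Section 9). So is the equivalence between fixed preconditioning and a linear change of variables. Step 2 of our proof is this classical expansion, written as one identity. If a loss of $1+\frac1{2T}$ is acceptable, our Step 1 followed by the textbook argument is an equally short proof, and we claim no gain over it. For the bound as stated, we know of no earlier proof as short as ours.

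**Choosing the Comparator.** Shamir and Zhang (2013) compare with earlier iterates in place of the minimizer. The closest work is Zamani and Glineur (2023), who study last iterates using a sequence of reference points, each a convex combination of the minimizer and past iterates. The idea of such a reference point is theirs. Without noise, the bound we obtain on $\sum_{t=1}^T F(\theta_t)$ is the case $v_0=T/(T+1)$, $v_1=\dots=v_{T+1}=1$ of their Lemma 2.1. We observe that this case fits the output of Cond-DP. We prove it directly, with noise, and without weight sequences or moving reference points. The noiseless rate $1/\sqrt{T+1}$ is minimax optimal (Drori and Teboulle, 2016), and Zoll and Grimmer (2026) characterize the fixed-step methods that attain it.

## 3 Preliminaries

**Problem Formulation.** The dataset is $\{(x_i^{\rm pub},x_i^{\rm priv},y_i)\}_{i=1}^n$. A model has embedding matrices $\Theta^{\rm pub}\in\mathbb R^{p^{\rm pub}\times d^{\rm pub}}$ and $\Theta^{\rm priv}\in\mathbb R^{p^{\rm priv}\times d^{\rm priv}}$, followed by a prediction function $f_\omega$ with $\omega\in\mathbb R^p$. For a loss $l$, write

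$$\ell_i(v^{\rm pub},v^{\rm priv},\omega)=l\big(f_\omega(v^{\rm pub},v^{\rm priv}),y_i\big),$$

which we take to be differentiable. The empirical loss is $\mathcal L=\frac1n\sum_i\mathcal L_i$, where

$$\mathcal L_i(\Theta^{\rm pub},\Theta^{\rm priv},\omega)=\ell_i\big(\Theta^{\rm pub}x_i^{\rm pub},\Theta^{\rm priv}x_i^{\rm priv},\omega\big).$$

As in JKM, $\mathcal L$ attains its minimum $\mathcal L^*$ at some $(\Theta_*^{\rm pub},\Theta_*^{\rm priv},\omega_*)$.

**Notation.** We view $\theta=(\Theta^{\rm pub},\Theta^{\rm priv},\omega)$ as a vector in $\mathbb R^d$, where $d$ is the total number of parameters. All vector norms are Euclidean, so matrix blocks carry the Frobenius norm $\|\cdot\|_F$.

## 4 Cond-DP: Conditioning as a Change of Features

Fix an invertible matrix $C\in\mathbb R^{d^{\rm pub}\times d^{\rm pub}}$ and define the conditioned objective

$$F(\theta)=\mathcal L(\Theta^{\rm pub}C,\Theta^{\rm priv},\omega).$$

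**Algorithm 1 (Cond-DP; JKM).** The inputs are a fixed initialization $\theta_0$, a number of steps $T$, a learning rate $\eta$ and a noise variance $\sigma^2$.

1. For $t=0,\dots,T-1$, draw an independent $b_t\sim\mathcal N(0,\sigma^2I_d)$ and set $\theta_{t+1}=\theta_t-\eta\,(\nabla F(\theta_t)+b_t)$.
2. Return $\theta^{\rm out}=\frac1T\sum_{t=1}^T\theta_t$.

The empirical loss of the returned model is $F(\theta^{\rm out})$.

### 4.1 Utility Guarantee

We use JKM's two assumptions. Since the embeddings belong to individual samples, the first is written out per sample.

**Assumption 4.1 (Lipschitz condition).** For every $i$, the gradients of $\ell_i$ with respect to $v^{\rm pub}$, $v^{\rm priv}$ and $\omega$ have norms at most $G$, $\widehat G$ and $\overline G$ everywhere. Also, $\|x_i^{\rm priv}\|\le R$.

**Assumption 4.2 (Convexity).** Each $\mathcal L_i$ is convex.

Let $\Delta=\Theta_0^{\rm pub}C-\Theta_*^{\rm pub}$, and define

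$$
\begin{aligned}
M^2&=G^2\max_i\|Cx_i^{\rm pub}\|^2+\widehat G^2R^2+\overline G^2,\\
N^2&=\operatorname{Tr}\big(\Delta(C^\top C)^{-1}\Delta^\top\big)+\|\Theta_0^{\rm priv}-\Theta_*^{\rm priv}\|_F^2+\|\omega_0-\omega_*\|^2,\\
S^2&=M^2+d\sigma^2.
\end{aligned}
$$

Here $M$ and $N$ are the constants of JKM's Theorem B.1. We assume that both are positive. If $M=0$, the loss is constant. If $N=0$, the learning rates below vanish and the algorithm stays at a minimizer.

**Theorem 4.3 (Convergence, Convex).** *Under Assumptions 4.1 and 4.2, for all $T\ge1$, $\sigma\ge0$ and $\eta>0$, Algorithm 1 satisfies*

$$\mathbb E F(\theta^{\rm out})-\mathcal L^*\le\frac{TN^2}{2\eta(T+1)^2}+\frac{\eta(T+1)S^2}{2T}.\tag{1}$$

*In particular:*

*(a) If $\eta=\frac{N}{S\sqrt T}$ and $T\ge2$, the excess risk is at most $NS/\sqrt T$.*

*(b) If $\eta=\big(\frac{T}{T+1}\big)^{3/2}\frac{N}{S\sqrt T}$ and $T\ge1$, the excess risk is at most $NS/\sqrt{T+1}$.*

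*For $\sigma^2=\frac{M^2T}{n^2\epsilon^2}$, both learning rates are proportional to $\big(TM^2(1+\frac{dT}{n^2\epsilon^2})\big)^{-1/2}$, and both cases give JKM's bound*

$$\mathbb E F(\theta^{\rm out})-\mathcal L^*\le MN\sqrt{\frac1T+\frac{d}{n^2\epsilon^2}}.\tag{2}$$

The proof is in Appendix A.

**Remark 4.4 (The learning rate).** JKM's Theorem 4.6 specifies $\eta$ up to a proportionality factor, and case (b) proves it for every $T$. Their Theorem B.1 fixes the rate in case (a). The only value that case (a) omits is $T=1$, where (2) is false for that rate (Proposition B.1).

**Remark 4.5 (The noise level).** JKM write $\sigma^2=\widetilde O\big(\frac{M^2T}{n^2\epsilon^2}\big)$ and suppress the hidden factor in (2). Theorem 4.3 holds for every $\sigma$, so it makes this factor explicit. If $\sigma^2=\kappa\frac{M^2T}{n^2\epsilon^2}$, cases (a) and (b) give (2) with $\kappa d$ in place of $d$. If $\eta$ is instead computed as though $\kappa=1$, then (1) gives at most $\max\{1,\kappa\}$ times the right side of (2).

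### 4.2 Private Linear Regression

The benefit of conditioning can be read directly from $M$ and $N$. Consider a linear model with only public features, a convex $G$-Lipschitz loss such as the Huber loss, optimal weight vector $w_*$, and $\theta_0=0$. Suppose the feature matrix has full column rank and thin singular value decomposition $X=U\Sigma V^\top$.

For JKM's choice $C=V\Sigma^{-1}V^\top$, the vector $Cx_i^{\rm pub}$ is a row of $U$ rotated by $V$, so $M\le G$. Moreover, $N=\|C^{-1}w_*\|=\|Xw_*\|$. For $C=I$, we have $M\le G\sigma_{\max}(X)$ and $N=\|w_*\|$. The resulting upper bounds on $MN$ satisfy

$$G\|Xw_*\|\le G\,\sigma_{\max}(X)\,\|w_*\|.$$

This recovers JKM's comparison under label DP without a formula for $w_*$.

## 5 Conclusion

The convex guarantee for Cond-DP follows from a change of features, one expanded square and one choice of comparator. The conditioning matrix enters only through the values of $M$ and $N$. The comparator removes the initial iterate from the average, which yields the stated bound for the model that the algorithm returns.

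## A Convergence Under Convex Losses

**Theorem A.1 (Restatement of Theorem 4.3).** *Under Assumptions 4.1 and 4.2, Algorithm 1 satisfies (1) for every $\eta>0$. The learning rates in (a) and (b) give the bounds stated there, and hence (2).*

*Proof.* **Step 1: Change the features.** The function $F$ is convex, being $\mathcal L$ composed with a linear map. It attains $\mathcal L^*$ at $\theta^*=(\Theta_*^{\rm pub}C^{-1},\Theta_*^{\rm priv},\omega_*)$. The public block of $\theta_0-\theta^*$ is $\Delta C^{-1}$, so $\|\theta_0-\theta^*\|=N$.

With $z_i=Cx_i^{\rm pub}$, the function $F$ is the average of the terms $\ell_i(\Theta^{\rm pub}z_i,\Theta^{\rm priv}x_i^{\rm priv},\omega)$. The gradient of the $i$-th term is

$$\big(\nabla_{v^{\rm pub}}\ell_i\;z_i^\top,\ \ \nabla_{v^{\rm priv}}\ell_i\;(x_i^{\rm priv})^\top,\ \ \nabla_\omega\ell_i\big).$$

It has norm at most $M$, because $\|az^\top\|_F=\|a\|\|z\|$. Hence $\|\nabla F\|\le M$.

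**Step 2: Expand one square.** Let $h_t=\nabla F(\theta_t)+b_t$ for $t=0,\dots,T$, where $b_T$ is one more independent noise vector, used only in the analysis. Since $\theta_t=\theta_0-\eta\sum_{s<t}h_s$, every fixed $u$ satisfies

$$0\le\Big\|\theta_0-u-\eta\sum_{t=0}^Th_t\Big\|^2=\|\theta_0-u\|^2-2\eta\sum_{t=0}^T\langle h_t,\theta_t-u\rangle+\eta^2\sum_{t=0}^T\|h_t\|^2.$$

All terms are integrable, as the gradients are bounded and the noise is Gaussian. The noise $b_t$ is centered and independent of $\theta_t$. Thus $\mathbb E\|h_t\|^2\le S^2$ and, by convexity,

$$\mathbb E\langle h_t,\theta_t-u\rangle=\mathbb E\langle\nabla F(\theta_t),\theta_t-u\rangle\ge\mathbb EF(\theta_t)-F(u).$$

Taking expectations in the expanded square gives

$$\sum_{t=0}^T\mathbb EF(\theta_t)\le(T+1)F(u)+\frac{\|\theta_0-u\|^2}{2\eta}+\frac{\eta(T+1)S^2}{2}.\tag{3}$$

**Step 3: Choose the comparator.** Take $u=\frac{\theta_0+T\theta^*}{T+1}$, so that $\|\theta_0-u\|=\frac{TN}{T+1}$. By convexity,

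$$\sum_{t=0}^TF(\theta_t)\ge F(\theta_0)+TF(\theta^{\rm out})\qquad\text{and}\qquad(T+1)F(u)\le F(\theta_0)+T\mathcal L^*.$$

Insert both into (3), cancel $F(\theta_0)$, and divide by $T$. This is (1).

It remains to substitute the learning rates. In case (a), the right side of (1) equals

$$\frac{NS}{\sqrt T}\left(1-\frac{T^2-T-1}{2T(T+1)^2}\right),$$

and $T^2-T-1>0$ for $T\ge2$. In case (b), each of its two terms equals $NS/(2\sqrt{T+1})$. Finally, for $\sigma^2=\frac{M^2T}{n^2\epsilon^2}$ we have $S^2/T=M^2\big(\frac1T+\frac d{n^2\epsilon^2}\big)$, which gives (2). ∎

## B The Case of a Single Iteration

This appendix is not used in the proof above. It shows that the restriction $T\ge2$ in case (a) cannot be removed. Zamani and Glineur (2023, Example 3.5) give related worst-case instances without noise.

**Proposition B.1.** *There is an instance satisfying Assumptions 4.1 and 4.2 for which (2) fails with $T=1$, $\eta=N/S$ and $\sigma^2=M^2/(n^2\epsilon^2)$.*

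*Proof.* Take the unit vectors $g=(\frac5{13},\frac{12}{13})$ and $g'=(\frac7{25},-\frac{24}{25})$, and let

$$\varphi(v)=\max\{0,\langle g,v\rangle,\langle g',v\rangle\}.$$

Its Moreau envelope $\varphi_\lambda(v)=\min_w\{\varphi(w)+\|v-w\|^2/(2\lambda)\}$ is convex, differentiable and $1$-Lipschitz. It satisfies $\varphi_\lambda\ge\varphi-\lambda/2$ and has minimum value $0$ at the origin.

Use no private features and no $\omega$. Set $d^{\rm pub}=1$, $p^{\rm pub}=2$, $C=1$, $x_i^{\rm pub}=1$ and $\ell_i=\varphi_\lambda$, realized by $f=\varphi_\lambda$ and $l(\hat y,y)=\hat y$. With $\theta_0=(1,0)$ and $\theta^*=0$, we have $F=\varphi_\lambda$ and $M=N=1$.

Near $\theta_0$ the function $\varphi$ equals $\langle g,\cdot\rangle$, so $\nabla F(\theta_0)=g$ for small $\lambda$. Therefore

$$\mathbb EF(\theta_1)\ge\langle g',\theta_0-\eta g\rangle-\frac\lambda2=\frac7{25}+\frac{253}{325}\,\eta-\frac\lambda2.$$

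Fix $\epsilon$, and let $n\to\infty$ and $\lambda\to0$. Then $\eta\to1$ and this lower bound tends to $344/325>1$, while the right side of (2) tends to $1$. ∎
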